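# On the Reliability of Sub-block Access at All Read Lengths: An Integral Test and a Kraft Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the probability of failing to decode a target sub-block can fall with the number $d$ of adjacent helper sub-blocks that are read, when one code must serve all values of $d$. The channel is binary-input symmetric, with a state that varies across sub-blocks as a finite Markov chain. The rate lies strictly between the worst-case capacity and the capacity. For non-decreasing $g$, we prove that failure probability $\exp(-g(d))$ is attainable for all large $d$ if and only if $\sum_d g(d)/d^2<\infty$. In particular, exponential decay is impossible. We also find the exact trade-off in the limit of small exponents: for centered reads, the failure exponents at $d=2,4,8,\ldots$ share a fixed budget, which we compute from the channel and the rate. The converses hold for all codes and decoders. The matching constructions are spatially coupled codes with long sub-blocks. On erasure channels they can be LDPC codes, decoded by belief propagation inside the read window.

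## I. Introduction

A storage device encodes long blocks but is asked for short pieces of them. Ram and Cassuto [1], [2] addressed this with spatially coupled low-density parity-check (SC-LDPC) codes whose block is a chain of sub-blocks (SBs). Their semi-global decoder recovers a *target* SB by reading it together with $d$ adjacent *helper* SBs. Helpers matter most when the channel quality changes from one SB to the next. For a Markov model of such changes, [1] bounds the success probability of regular unit-memory protographs from below, as a function of $d$. Later work has refined the code design [3]; see [4] for a recent survey.

The curves computed in [1] cross: a protograph that is best for small $d$ is not best for large $d$. The code is fixed when the data are written, whereas $d$ is chosen when they are read, so one would like a code that is good for every $d$. This raises the question of which curves are possible for any code at all. To our knowledge, no general converse was available for this question. There is reason to hope for exponential decay, because it is attainable for each single $d$, and because tree codes achieve it for all decoding delays at once [5], [6]. A tree-code decoder, however, has read the entire past.

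This paper answers the question for finite-state Markov-varying symmetric channels, at rates $R$ strictly between the worst-case capacity $C_0$ and the capacity $C$. Write $F(d)$ for the failure probability. For non-decreasing $g$, the bound $F(d)\le\exp(-g(d))$ is attainable for all large $d$ exactly when
$$\sum_d \frac{g(d)}{d^2}<\infty .$$
This holds both for windows centered at the target and for windows that are grown adaptively. Thus $\exp(-d/\ln^2 d)$ is attainable at all these rates, and $\exp(-d/\ln d)$ at none.

Behind this test lies an inequality of Kraft type. For centered windows, every code satisfies
$$\sum_{j\ge1}\min\Big\{\frac{-\ln F(2^j)}{2^j},\ \eta\Big\}\le A(R)+o(1)\qquad(\eta\to0),$$
where $A(R)$ is an explicit integral. In this small-exponent limit the inequality is also sufficient, apart from a bounded initial range of $d$. In particular, a small exponent $\eta$ can be sustained over $(A(R)+o(1))/\eta$ doublings of the window, and no more.

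The closest earlier result is the rate–immediacy barrier of Cohen, Schulman and Srivastava [7]. They show that a tree code which corrects worst-case errors from a cold start pays redundancy at each length scale. Their proof adds up the information shared between parts of the codeword over all scales, and our converse uses the same kind of accounting. What we add is the conversion of shared information into a failure probability on a random channel, the sharp constant, and matching codes. Layering checks by length is also familiar, from the tree codes surveyed in [7] and from codes with hierarchical or sliding-window locality [8], [9]. Our other tools are excess entropy [10], the Cramér–Lundberg exponent of queueing theory [11], and threshold saturation [12], [13].

Section II sets up the model. Section III shows that a single burst of bad SBs limits every code. Section IV constructs codes that are coupled at many scales. Section V combines the two into the main theorems, and shows that exponential decay returns if the helpers need not be adjacent.

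For a designer, the results give a rule for dividing redundancy among coupling lengths, namely (13) below. Our decoders use the access pattern of two-sided semi-global decoding, but they process the window jointly rather than in one pass. The converses cover both kinds of decoder.

## II. Background

### A. Notations

We write $[a,b]$ for an interval of integers, $u^+=\max\{u,0\}$, and $h$ for the binary entropy function. Entropies are in bits. If $T$ is a subset of an interval $W$, its *runs* are the maximal intervals in $T$, and its *gaps* are the maximal intervals in $W\setminus T$.

### B. Channel Model

Let $\{Z_m\}_{m\in\mathbb Z}$ be a stationary irreducible Markov chain on a finite set, with transition matrix $P$. In state $i$, the bits of an SB pass through a binary-input memoryless symmetric channel with finite output alphabet and capacity $1-e_i$. When these are erasure channels, $e_i$ is the erasure rate and the model is that of [1]. The i.i.d. case goes back to [14].

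Put $E_m=e_{Z_m}$, $E(T)=\sum_{m\in T}E_m$ and $\mu=\mathbb E[E_m]$. Let $\Lambda(t)$ be the natural logarithm of the spectral radius of the matrix $[P_{i,j}\exp(te_j)]$. Define
$$\bar e=\lim_{t\to\infty}\frac{\Lambda(t)}{t},\qquad C=1-\mu,\qquad C_0=1-\bar e .$$
If the worst state can follow itself, then $\bar e=\max_i e_i$, and below $C_0$ a good code needs no helpers. **Throughout the paper we fix a rate $R$ with $C_0<R<C$.**

The function $\Lambda$ is analytic and convex, with $\Lambda(0)=0$ and $\Lambda'(0)=\mu$. Since $\bar e>\mu$, it is strictly convex. Hence $\Lambda(t)/t$ increases strictly from $\mu$ to $\bar e$ on $(0,\infty)$.

**Definition 1.** For $\mu<\rho<\bar e$, let $\theta(\rho)$ be the positive solution $t$ of $\Lambda(t)=t\rho$. For $\rho\le\mu$, let $\theta(\rho)=0$. Set
$$A(R)=\int_\mu^{1-R}\theta(\rho)\,d\rho .$$

The function $\theta$ is continuous and non-decreasing, and $0<A(R)<\infty$.

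**Example 1.** If $\sigma^2=\Lambda''(0)>0$, then $\theta(\mu+x)=2x/\sigma^2+O(x^2)$ as $x\downarrow0$. Therefore $A(R)\sim(C-R)^2/\sigma^2$ as $R\uparrow C$. For the two-state channel of [1], with erasure rates $0.33$ and $0.42$ and probability $0.9$ of keeping the state, we have $C_0=0.58$, $C=0.625$ and $\sigma^2=0.018225$. The code used on this channel in [1] has rate $1/2<C_0$, so its failures are not forced by our bounds.

### C. Codes and Readers

A *code* is any non-empty subset of $(\{0,1\}^n)^M$, so it has $M$ SBs of $n$ bits each. Its rate is $\log_2(\text{size})/(nM)$. The codeword $(X_1,\ldots,X_M)$ is uniform and independent of the states, and $Y_m$ is the channel output for SB $m$.

There are two kinds of reader for a target $m$.

- A *two-sided reader* with $d=2k$ helpers sees the outputs in $[m-k,m+k]\cap[1,M]$.
- An *adaptive reader* starts with the target and extends the interval it has read at most $d$ times. Each time it adds one SB, on a side chosen from what it has seen.

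In the converses a reader may know all the states. In the constructions it uses only the states of the SBs it reads.

A read *fails* if more than $\beta n$ bits of the target are wrong or undecided. Let $F_\beta(d)$ and $F^{\rm ad}_\beta(d)$ be the smallest failure probabilities of the two kinds of reader, averaged over the target. Both are non-increasing in $d$ and in $\beta$, and $F^{\rm ad}_\beta(d)\le F_\beta(d)$. A small tolerance $\beta>0$ corresponds to success in the density-evolution sense, as in [1]. Converses for $\beta>0$ also apply to exact recovery.

**Definition 2.** A function $g\ge0$ is *attainable from $d_0$*, by a given kind of reader, if the following holds. For every $\beta>0$ and every $d_1$, some code of rate at least $R$ has failure probability at most $\exp(-g(d))$ for all even $d\in[d_0,d_1]$. We call $g$ *attainable* if it is attainable from some $d_0$.

The upper limit $d_1$ is needed only because each code has finite length.

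### D. Markov Chains

We use two standard consequences of the Perron–Frobenius theorem; see [15, Section 3.1]. Let $v$ be the positive right eigenvector of $[P_{i,j}\exp(te_j)]$. Let $K_0\ge1$ bound $\max_i v_i/\min_i v_i$ for $t$ in a given compact set. First,
$$\mathbb E\big[\exp(tE([1,N]))\mid Z_0\big]\le K_0\exp(N\Lambda(t)).\tag{1}$$
Second, consider the *tilted* chain with transition probabilities $P_{i,j}\exp(te_j-\Lambda(t))v_j/v_i$. Under it, $E([1,N])/N\to\Lambda'(t)$ in probability. Its likelihood ratio over $N$ steps, relative to the original chain, is at most $K_0\exp(tE([1,N])-N\Lambda(t))$.

The next lemma is a uniform version of the classical Cramér–Lundberg lower bound [11].

**Lemma 1.** Let $\rho^*<\bar e$ and $\kappa>0$. There is $K\ge1$ such that, for all $\rho\le\rho^*$ and $B\ge0$, some integer $1\le N\le K(B+1)$ satisfies
$$\Pr\big(E([1,N])\ge N\rho+B\big)\ge K^{-1}\exp\big(-(\theta(\rho)+\kappa)B\big).$$

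*Proof.* By continuity, there is a finite set of points $\rho'\in(\mu,\bar e)$ such that each $\rho\le\rho^*$ has one with $\rho'\ge\rho$ and $\theta(\rho')\le\theta(\rho)+\kappa/2$. It therefore suffices to treat one such $\rho'$, with $\kappa/2$ in place of $\kappa$.

Let $t=\theta(\rho')$ and $\alpha=\kappa/(4t)$. Strict convexity gives $\Lambda'(t)>\rho'$. Take $N=\lceil(1+\alpha)B/(\Lambda'(t)-\rho')\rceil$. For all $B$ above some $B_0$, the event
$$B\le E([1,N])-N\rho'\le(1+2\alpha)B$$
has tilted probability at least $1/2$. Since $\Lambda(t)=t\rho'$, its original probability is at least $\exp(-(t+\kappa/2)B)/(2K_0)$. For smaller $B$, use the $N$ chosen for $B_0+1$ and enlarge $K$. ∎

## III. Single-Burst Analysis

In this section the code is arbitrary, of rate at least $R$. None of the constants depend on $n$ or $M$.

### A. Redundancy Profile

Concatenate independent codewords to form a sequence $\{X_m\}_{m\in\mathbb Z}$, and send it over the channel. The reader of each target uses only the copy that contains the target, so its failure probability does not change.

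**Definition 3.** The *redundancy profile* of the code is
$$c(u)=u-\frac1{nM}\sum_{a=1}^M H\big(X_{[a,a+u-1]}\big),\qquad u\ge0 .$$
We also write $\rho_u=c(u+1)-c(u)$, $x(u)=c(u)/u$ and $B_d=d\rho_d-c(d)$.

By the chain rule, $n(1-\rho_u)$ is the average over $m$ of $H(X_m\mid X_{[m-u,m-1]})$. So $\rho_u$ is non-negative and non-decreasing. For $u\ge M-1$ it equals one minus the rate. Hence $c$ is convex, $x$ is non-decreasing, and both $\rho_u$ and $x(u)$ lie in $[0,1-R]$. Direct calculation gives
$$\frac{c(2k)-2c(k)}{2k}=x(2k)-x(k),\qquad \frac{B_d}{d(d+1)}=x(d+1)-x(d).\tag{2}$$

### B. Bursts That Cannot Be Corrected

**Proposition 1.** Let $0<\beta\le1/4$ and $\xi=h(2\beta)$. For all $k,d,N\ge1$,
$$F_\beta(2k)\ge\beta\Pr\big(E([1,N])\ge c(2k+N)-2c(k)+N\xi\big),\tag{3}$$
$$F^{\rm ad}_\beta(d)\ge\beta\Pr\big(E([1,N])\ge N\rho_d+B_d+N\xi\big).\tag{4}$$

*Proof.* We begin with (3). For $a\in[1,M]$, let $I=[a,a+N-1]$. Let $I^-$ and $I^+$ be the $k$ SBs before and after $I$. By subadditivity,
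$$H(X_I\mid X_{I^-},X_{I^+})\ge H(X_{I^-\cup I\cup I^+})-H(X_{I^-})-H(X_{I^+}).$$
With $D=c(2k+N)-2c(k)$, this gives
$$\frac1M\sum_{a=1}^M H(X_I\mid X_{I^-},X_{I^+})\ge n(N-D).\tag{5}$$

The burst event $\{E(I)\ge D+N\xi\}$ has the same probability $p$ for all $a$, and we may assume $p>0$. Fix a state sequence in this event. Let $f$ be the conditional failure probability, averaged over the targets in $I$.

The readers of these targets together estimate $X_I$ from the outputs on $I^-\cup I\cup I^+$, with bit-error rate at most $\beta+f$. Once $X_{I^-}$ and $X_{I^+}$ are given, the outputs on $I^\pm$ carry no further information. The outputs on $I$ carry at most $n(N-E(I))$ bits. Let $\bar h(y)=h(\min\{y,1/2\})$, which is concave and non-decreasing. The bitwise Fano inequality gives
$$H(X_I\mid X_{I^-},X_{I^+})\le n(N-D-N\xi)+nN\,\bar h(\beta+f).$$

The left side does not depend on the states. Average over the burst event and over $a$, and let $\bar f$ be the average of $f$. By (5) and concavity, $\bar h(\beta+\bar f)\ge h(2\beta)$, so $\bar f\ge\beta$. The overall failure probability is at least $p\bar f$, which proves (3).

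For (4), let $I^\pm$ have $d$ SBs each. We replace $X$ on $I^-\cup I\cup I^+$ by its Markov approximation $\tilde X$ of order $d$. That is, $\tilde X_{I^-}$ has the law of $X_{I^-}$, and each later SB is drawn from the conditional law of $X_m$ given $X_{[m-d,m-1]}$. By induction, $\tilde X$ and $X$ have the same law on each interval of at most $d+1$ SBs.

The event that an adaptive reader stops with the interval $W$ and fails depends only on the states, $X_W$ and $Y_W$. Summing over $W$ shows that, given the states, each target in $I$ has the same failure probability under $\tilde X$ as under $X$. Moreover,
$$H(\tilde X_I\mid\tilde X_{I^-},\tilde X_{I^+})\ge\sum_{m\in I\cup I^+}H(X_m\mid X_{[m-d,m-1]})-H(X_{I^+}).$$
The right side has average $n[(N+d)(1-\rho_d)-d+c(d)]=n(N-N\rho_d-B_d)$. So (5) holds for $\tilde X$ with $D=N\rho_d+B_d$, and the rest of the argument is unchanged. ∎

**Proposition 2.** Let $\kappa>0$ satisfy $1-R+\kappa<\bar e$, and let $K$ be given by Lemma 1 with $\rho^*=1-R+\kappa$. Let $0<\beta\le1/4$ satisfy $h(2\beta)\le\kappa/2$. Then, for all $d\ge1$,
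$$-\ln F^{\rm ad}_\beta(d)\le\ln(K/\beta)+\big(\theta(\rho_d+\kappa/2)+\kappa\big)B_d.\tag{6}$$

*Proof.* Apply Lemma 1 with $\rho=\rho_d+\kappa/2$ and $B=B_d$, and use the resulting $N$ in (4). ∎

**Corollary 1.** Suppose that the code is defined by parity checks, each confined to $\tau+1$ consecutive SBs. With $\kappa,K,\beta$ as in Proposition 2, for every $d\ge1$,
$$F^{\rm ad}_\beta(d)\ge\frac\beta K\exp\big(-(\theta(1-R+\kappa)+\kappa)\tau\big).$$

*Proof.* The sequence $X$ is Markov of order $\tau$, so $\rho_u$ is constant for $u\ge\tau$. Hence $B_d=\sum_{u=0}^{d-1}(\rho_d-\rho_u)\le\tau$. ∎

Above $C_0$, bounded coupling memory therefore leaves an error floor that no number of helpers removes.

## IV. Codes Coupled at Many Scales

### A. Designs and Outage

**Definition 4.** A *design* is a family of intervals $J\subseteq[1,M]$, called *pools*, with weights $\lambda_J>0$. Its *redundancy* is $M^{-1}\sum_J\lambda_J$. For $T\subseteq W\subseteq[1,M]$, let
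$$\lambda_W(T)=\sum_{J\subseteq W,\ J\cap T\ne\emptyset}\lambda_J .$$
A target $m$ is *in outage* in a window $W$ if $E(T)\ge\lambda_W(T)$ for some $T$ with $m\in T\subseteq W$.

Pool $J$ stands for about $n\lambda_J$ parity checks on the SBs in $J$.

**Proposition 3.** Fix a design of redundancy less than $1-R$, and let $\pi>0$.

(a) There is a linear code of rate at least $R$ with the following property. For every window $W$, every $m\in W$, and every state sequence for which $m$ is not in outage in $W$, the target is recovered exactly from $W$ with probability at least $1-\pi$.

(b) Suppose that all the channels are erasure channels, and allow any tolerance $\beta>0$. Then the same holds for LDPC codes under belief propagation on the checks inside $W$. Here $n$ can be arbitrarily large, and the column weights are bounded independently of $n$.

*Proof.* For (a), give pool $J$ a total of $\lceil n\lambda_J\rceil$ checks, with independent uniform coefficients on its SBs. The rate is at least $R$ for large $n$.

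Fix a small $\alpha>0$. For each $u\in W$, the reader lists the words whose posterior probability given $Y_u$, under a uniform prior, is at least $2^{-n(E_u+\alpha)}$. Each list has at most $2^{n(E_u+\alpha)}$ words. The reader then looks for an element of the product of the lists that satisfies the checks inside $W$, and outputs its component $m$.

By channel symmetry we may assume that the zero word was sent. It is in every list with probability tending to one. Consider the listed words that satisfy the checks and are non-zero exactly on the SBs in $T$. Their expected number is at most $2^{n(E(T)+\alpha|T|-\lambda_W(T))}$. In the absence of outage, and for small $\alpha$, this tends to zero for every $T\ni m$.

There are finitely many windows, targets and state sequences. The sum of their error probabilities tends to zero on average over the ensemble, so one code serves them all.

For (b), see the Appendix. ∎

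### B. Outage Probability

Fix $\kappa>0$ with $R+8\kappa<C$, and put
$$t_-=\theta(\mu+\kappa),\qquad t_+=\theta(1-R).$$
Let $K_0$ be valid in (1) for $t\in[t_-,t_+]$, and let $Q=K_0/(1-\exp(-\kappa t_-))$. Choose a power of two $b$ so large that
$$\sum_{u>b}\exp(-t_-\sqrt u/3)\le\frac1{2Q},\qquad\sum_{s=b,2b,4b,\ldots}s^{-1/2}\le\kappa.\tag{7}$$

Call $T\subseteq W$ *coarse* if it is non-empty and all its gaps are longer than $b$. Every pool that we use below has more than $b$ SBs. Filling a gap of length at most $b$ then leaves $\lambda_W(T)$ unchanged and does not decrease $E(T)$. So every outage is witnessed by a coarse set.

Let $\Gamma_k(T)$ be the sum of $\sqrt u/3$ over the gaps of $T$ whose length $u$ satisfies $b<u\le k/4$. The next lemma shows that this small penalty pays for a union bound over all coarse sets.

**Lemma 2.** There is a constant $K_1$ with the following property. Let $k\ge1$, let $W$ be an interval with $|W|\le2k+1$, let $r\in[\mu+\kappa,1-R]$, and let $B\ge0$. The probability that some coarse $T\subseteq W$ satisfies
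$$E(T)\ge B+(r+\kappa)|T|+\Gamma_k(T)$$
is at most $K_1k^7\exp(-\theta(r)B)$.

*Proof.* Let $t=\theta(r)$, so that $\Lambda(t)=tr$. Apply (1) to the runs of $T$ one at a time, and then Markov's inequality. The probability for a given $T$ is at most
$$\exp(-tB)\cdot\exp(-t_-\Gamma_k(T))\prod_{\text{runs }I}K_0\exp(-\kappa t_-|I|).$$

The set $T$ is determined by the alternating list of its run and gap lengths, where the first and last runs may be empty. At most seven gaps are longer than $k/4$, and each has at most $2k$ possible lengths. These long gaps cut the list into pieces, each with $\nu\ge0$ short gaps and $\nu+1$ runs.

By (7), the factors belonging to one piece sum, over all choices of the piece, to at most $\sum_{\nu\ge0}Q^{\nu+1}(2Q)^{-\nu}=2Q$. The union bound is therefore at most $\exp(-tB)\sum_{i=0}^7(2k)^i(2Q)^{i+1}$. ∎

**Definition 5.** A *coupling profile* is a sequence $\delta=(\delta_s)$ of non-negative numbers. Its design gives weight $\delta_s$ to every interval $[a,a+s]\subseteq[1,M]$. The *base profile* $\delta^0$ has weight $s^{-1/2}$ at each power of two $s\ge b$, an additional weight $\mu+3\kappa$ at $s=b$, and no other weights.

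The redundancy of such a design is at most $\sum_s\delta_s$. For the base profile this is at most $\mu+4\kappa$. The total weight inside an interval of $u$ SBs is the convex function
$$c_\delta(u)=\sum_s\delta_s(u-s)^+ .$$

**Lemma 3.** Let $\delta\ge\delta^0$. If $W\subseteq[1,M]$ is an interval and all gaps of $T\subseteq W$ have length at most $k$, then
$$\lambda_W(T)\ge c_\delta(|W|)-(|W|-|T|)\frac{c_\delta(k)}k+\Gamma_k(T).\tag{8}$$

*Proof.* A pool in $W$ misses $T$ exactly when it lies in a gap. Hence $\lambda_W(T)=c_\delta(|W|)-\sum c_\delta(u)$, where the sum is over the gap lengths $u$. For $u\le k$, every term of
$$\frac uk\,c_\delta(k)-c_\delta(u)=\sum_s\delta_s\Big(\frac uk(k-s)^+-(u-s)^+\Big)$$
is non-negative. If $b<u\le k/4$, the power of two $s$ with $u\le s<2u$ contributes at least $(2u)^{-1/2}u/2\ge\sqrt u/3$. Summing over the gaps proves (8). ∎

**Proposition 4.** Let $\delta\ge\delta^0$ vanish for $s<b$. Let $r\in[\mu+\kappa,1-R]$ satisfy $r+\kappa\le c_\delta(k)/k$. If $W=[m-k,m+k]\subseteq[1,M]$, then $m$ is in outage in $W$ with probability at most
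$$K_1k^7\exp\big(-\theta(r)\,[c_\delta(2k)-2c_\delta(k)]\big).\tag{9}$$

*Proof.* If $m\in T$, all gaps of $T$ have length at most $k$. Convexity gives $c_\delta(2k+1)\ge c_\delta(2k)+c_\delta(k)/k$. So (8) yields
$$\lambda_W(T)\ge c_\delta(2k)-2c_\delta(k)+(r+\kappa)|T|+\Gamma_k(T).$$
Now apply Lemma 2. ∎

The same second difference $c(2k)-2c(k)$ governs the converse (3) and the construction (9). This is why the two will match.

## V. Performance Over the Sub-Block Markov-Varying Channel

### A. The Kraft Inequality

**Theorem 1.** Let $C_0<R<C$ and $\varepsilon>0$. There are $\eta,\beta_0>0$ and $d_0$, depending only on the channel, $R$ and $\varepsilon$, such that the following hold.

(a) Every code of rate at least $R$ satisfies, for all $\beta\le\beta_0$,
$$\sum_{j\ge1}\min\Big\{\frac{-\ln F_\beta(2^j)}{2^j},\ \eta\Big\}\le A(R)+\varepsilon.$$

(b) Let $g$ be non-decreasing and affine between consecutive powers of two, with $0\le g(d)\le\eta d$. If
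$$\sum_{j\ge1}\frac{g(2^j)}{2^j}\le A(R)-\varepsilon,\tag{10}$$
then $g$ is attainable from $d_0$ by two-sided readers. On erasure channels it is attained by LDPC codes under belief propagation in the window.

*Proof.* Both parts remain true when $\eta$ is decreased, so we may choose $\eta$ separately for each.

**(a)** Choose $\kappa>0$ with $1-R+\kappa<\bar e$ and $A(R-\kappa)+3\kappa\le A(R)+\varepsilon$. Take $K$ and $\beta=\beta_0$ as in Proposition 2. By monotonicity it suffices to treat this $\beta$. Let $\zeta=\min\{\kappa/4,1/(2K)\}$. Choose $j_1$ such that $2^{j_1}\ge2K$ and $\sum_{j\ge j_1}2^{-j}\ln(K/\beta)\le\kappa$. Finally, choose $\eta$ with $\eta(j_1+2/\zeta)\le\kappa$.

Write $x_j=x(2^j)$. Call $j$ *regular* if $j\ge j_1$ and $x_{j+1}-x_{j-1}\le\zeta$. Since $x_j$ is non-decreasing in $[0,1]$, at most $j_1+2/\zeta$ indices are not regular. They contribute at most $\kappa$ to the sum.

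Let $j$ be regular and put $k=2^{j-1}$. Apply Lemma 1 with
$$\rho=x_{j-1}+\kappa,\qquad B=c(2k)-2c(k)=2^j(x_j-x_{j-1}).$$
The resulting $N$ is at most $K(2^j\zeta+1)\le2k$. By convexity of $c$,
$$c(2k+N)-c(2k)\le N\,\frac{c(4k)-c(2k)}{2k}=N(2x_{j+1}-x_j)\le N(x_{j-1}+\kappa/2).$$
Since $\xi\le\kappa/2$, the threshold in (3) is at most $N\rho+B$. Therefore
$$\frac{-\ln F_\beta(2^j)}{2^j}\le\frac{\ln(K/\beta)}{2^j}+\big(\theta(x_{j-1}+\kappa)+\kappa\big)(x_j-x_{j-1}).\tag{11}$$

The first terms in (11) sum to at most $\kappa$. The second terms belong to a lower Riemann sum of a non-decreasing function, so they sum to at most
$$\int_0^{1-R}\big(\theta(y+\kappa)+\kappa\big)\,dy\le A(R-\kappa)+\kappa.\tag{12}$$
Adding the three contributions proves (a).

**(b)** Choose $\kappa>0$ with $R+8\kappa<C$ and $A(R+8\kappa)>A(R)-\varepsilon$. Take $t_\pm$ and $b=2^{j_0}$ as in Section IV-B, and let $\eta=\kappa t_-/4$. Starting from $r_{j_0}=\mu+\kappa$, define for $j>j_0$
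$$a_j=\frac{g(2^{j+1})-g(2^j)}{2^j\,\theta(r_{j-1})},\qquad r_j=r_{j-1}+a_j.\tag{13}$$
Let $\delta$ be the base profile with the additional weight $a_j$ at $s=2^j$.

*The rate.* We show by induction that $r_j<1-R-7\kappa$, which also shows that (13) is well defined. The claim holds for $j_0$. Suppose that it holds up to $j-1$. For $j_0<i\le j$ we have $0\le a_i\le2\eta/t_-=\kappa/2$, so $r_i-\kappa\le r_{i-1}$. Hence
$$\int_\mu^{r_j-\kappa}\theta(\rho)\,d\rho\le\sum_{i=j_0+1}^j\theta(r_{i-1})a_i\le\sum_{i>j_0}\frac{g(2^{i+1})-g(2^i)}{2^i}\le\sum_{i\ge1}\frac{g(2^i)}{2^i}<A(R+8\kappa).$$
This gives $r_j-\kappa<1-R-8\kappa$, as claimed. The redundancy of the design is at most $\lim_j r_j+3\kappa\le1-R-4\kappa$.

*The outage probability.* Let $k\ge2b/\kappa$, and choose $j\ge j_0$ with $2^j\le k<2^{j+1}$. By (13), $\sum_{j_0<i\le j}a_i2^i\le g(2^{j+1})/t_-\le\kappa k/2$. Therefore
$$\frac{c_\delta(k)}k\ge(\mu+3\kappa)\Big(1-\frac bk\Big)+\sum_{i=j_0+1}^ja_i\Big(1-\frac{2^i}k\Big)\ge r_j+\kappa.$$
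So Proposition 4 applies with $r=r_j$. To evaluate its exponent, note that
$$c_\delta(2k)-2c_\delta(k)=\sum_s\delta_s\big(\min\{s,2k-s\}\big)^+ .$$
Keep only the base weight at $2^j$ and the weights $a_i$ with $i\le j+1$. Since $\theta(r_j)\ge\theta(r_{i-1})$ for these $i$, the exponent in (9) is at least
$$t_-\sqrt{k/2}+\sum_{i=j_0+1}^j\big(g(2^{i+1})-g(2^i)\big)+\frac{2k-2^{j+1}}{2^{j+1}}\big(g(2^{j+2})-g(2^{j+1})\big).$$
Because $g$ is affine between $2^{j+1}$ and $2^{j+2}$, this equals $t_-\sqrt{k/2}+g(2k)-g(2b)$. The outage probability is thus at most
$$K_1k^7\exp\big(2\eta b-t_-\sqrt{k/2}\big)\exp(-g(2k)).$$
This is at most $\frac13\exp(-g(2k))$ once $2k\ge d_0$, where $d_0$ does not depend on $g$.

*The code.* Given $d_1$, discard the pools with $s>d_1$, since they fit in none of the windows. Let $\pi=\frac13\exp(-g(d_1))$ and choose $M\ge d_1/\pi$. At most a fraction $\pi$ of the targets then have a window that leaves $[1,M]$. Proposition 3 gives a code whose failure probability is at most $\frac13\exp(-g(d))+2\pi\le\exp(-g(d))$ for all even $d\in[d_0,d_1]$. ∎

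**Corollary 2.** Let $p(\eta)$ be the supremum of the integers $p$ with the following property. For some $j\ge1$ and every $\beta>0$, a code of rate at least $R$ has $F_\beta(d)\le\exp(-\eta d)$ for all even $d\in[2^j,2^{j+p}]$. Then
$$\lim_{\eta\to0}\eta\,p(\eta)=A(R).$$

*Proof.* Fix $\varepsilon>0$ and let $\eta$ be small. Theorem 1(a) gives $(p+1)\eta\le A(R)+\varepsilon$.

Conversely, take $2^j\ge d_0$. Let $g$ vanish up to $2^{j-1}$, rise affinely to $\eta2^j$ at $2^j$, equal $\eta d$ on $[2^j,2^{j+p}]$, and stay constant afterwards. The sum in (10) is $(p+2)\eta$. So Theorem 1(b) applies whenever $(p+2)\eta\le A(R)-\varepsilon$. ∎

### B. The Integral Test

**Theorem 2.** Let $C_0<R<C$, and let $g\ge0$ be non-decreasing. The following are equivalent.

1. The function $g$ is attainable by two-sided readers.
2. The function $g$ is attainable by adaptive readers.
3. $\sum_{d\ge1}g(d)/d^2<\infty$.

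*Proof.* Clearly 1 implies 2.

Assume 2, and fix $\kappa,K,\beta$ as in Proposition 2. Divide (6) by $d(d+1)$ and sum using (2). Every code of rate at least $R$ satisfies
$$\sum_{d\ge1}\frac{-\ln F^{\rm ad}_\beta(d)}{d(d+1)}\le\ln(K/\beta)+\theta(1-R+\kappa)+\kappa.$$
The right side does not depend on the code. Letting $d_1\to\infty$ in Definition 2 shows that $g(d)/d^2$ is summable over even $d$. Since $g$ is monotone, 3 follows.

Assume 3. By monotonicity, $\sum_jg(2^j)/2^j<\infty$. Put $\tilde g(2^j)=0$ for $j<j_1$ and $\tilde g(2^j)=g(2^{j+1})$ for $j\ge j_1$, and interpolate affinely. For large $j_1$, the function $\tilde g$ meets the hypotheses of Theorem 1(b) with $\varepsilon=A(R)/2$. Since $\tilde g(d)\ge g(d)$ for $d\ge2^{j_1}$, statement 1 follows. ∎

**Remark 1 (local decoding).** As in [1], one may also require each SB to be decodable alone, with failure probability at most $\beta$, over an erasure channel of parameter $\epsilon_L$. Theorems 1 and 2 then hold with $\theta$, $A$, $C_0$ and $C$ computed from $E'_m=\max\{E_m,\epsilon_L\}$.

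For the converse, Fano's inequality gives $H(X_m)\le n(1-\epsilon_L+\xi)$. Each output then carries at most $n(1-E'_m+\xi)$ bits. So Proposition 1 holds for $E'$ with $2\xi$ in place of $\xi$.

For the construction, add the pools $\{m\}$ with weight $\epsilon_L+\kappa$, and lower $\delta_b$ by $\epsilon_L$. An outage then implies an outage of the remaining design for the non-negative variables $E'_m-\epsilon_L$. The analysis above applies to these variables at rate $R+\epsilon_L$. The redundancy is at most $1-R-3\kappa$. Local decoding follows from Proposition 3, with this erasure channel counted as one more state.

### C. Adaptive Readers

Adaptive readers obey an exact sum rule with the same constant and different weights. Define
$$S_{\eta,\beta}=\sum_{d\ge1}\frac{\min\{-\ln F^{\rm ad}_\beta(d),\ \eta d\}}{d(d+1)}.$$

**Theorem 3.** Let $C_0<R<C$ and $\varepsilon>0$. If $\eta$ and $\beta$ are small enough, every code of rate at least $R$ has $S_{\eta,\beta}\le A(R)+\varepsilon$. For all $\eta,\beta>0$, some code of rate at least $R$ has $S_{\eta,\beta}\ge A(R)-\varepsilon$.

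*Proof.* For the upper bound, take $\kappa,K,\beta$ as in the proof of Theorem 1(a).

If $B_d>\kappa d/2$, then $\eta d\le2\eta B_d/\kappa$. By (2), these $d$ contribute at most $2\eta/\kappa$ in total. For all other $d$ we have $\rho_d\le x(d)+\kappa/2$. By (6) and (2), they contribute at most
$$\sum_{d\ge1}\frac{\min\{\ln(K/\beta),\eta d\}}{d(d+1)}+\sum_{d\ge1}\big(\theta(x(d)+\kappa)+\kappa\big)\big(x(d+1)-x(d)\big).$$
The first sum tends to zero with $\eta$, and the second is bounded by (12). For small $\eta$ the total is at most $A(R-\kappa)+3\kappa\le A(R)+\varepsilon$.

For the lower bound, take $\kappa,t_\pm,b$ as in the proof of Theorem 1(b). Divide the real interval from $\mu+\kappa$ to $1-R-7\kappa$ by equally spaced points $r_0<\cdots<r_p$, with step $a\le\min\{\kappa,\eta/t_+\}$. Choose powers of two $2b/\kappa\le k_1<\cdots<k_p=M$.

Start from the design of the base profile. For each $i$, partition $[1,M]$ into blocks of length $k_i$, and add weight $ak_i$ on each block. The redundancy is at most $\mu+4\kappa+pa=1-R-4\kappa$.

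With $d\ge k_i$ helpers, the reader can read the block $W$ of length $k_i$ that contains the target. For non-empty $T\subseteq W$, the added pools contribute at least $ak_i+(i-1)a|T|$ to $\lambda_W(T)$. By (8), the base profile contributes at least $(\mu+2\kappa)|T|+\Gamma_{k_i}(T)$. Lemma 2, with $r=r_{i-1}$, bounds the outage probability by
$$K_1k_i^7\exp(-\theta(r_{i-1})ak_i).$$

Apply Proposition 3 with $\pi$ smaller than all these bounds. Let $k_1$ and the ratios $k_{i+1}/k_i$ tend to infinity, with the convention $k_{p+1}=\infty$. Since $\theta(r_{i-1})ak_i\le\eta k_i$, the terms with $k_i\le d<k_{i+1}$ contribute at least $(1-o(1))\theta(r_{i-1})a$ to $S_{\eta,\beta}$. Finally,
$$\sum_{i=1}^p\theta(r_{i-1})a\ge A(R+8\kappa)>A(R)-\varepsilon.\qquad∎$$

### D. Non-Adjacent Helpers

The limit in Theorem 2 comes from reading an interval of the chain.

**Proposition 5.** If the reader may adaptively choose its $d$ helpers anywhere in the block, then $g(d)=\eta d$ is attainable for some $\eta>0$.

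*Proof.* Choose $\rho>\mu$, $R'<1-\rho$ and an integer $q\ge3$ such that $R'(1-2/q)\ge R$. Form groups of $L$ consecutive SBs, and call a group $I$ *bad* if $E(I)\ge L\rho$. By (1) and Markov's inequality, any $\nu$ given groups are all bad with probability at most $p_L^\nu$, where $p_L\to0$ as $L\to\infty$. Fix $L$ with $6qp_L\le\exp(-1)$.

Encode each group with a code of rate at least $R'$. By the proof of Proposition 3(a), with one pool of weight $L\rho$, a group that is not bad can be decoded with arbitrarily small error probability.

Identify the groups with the edges of a $q$-regular graph of girth greater than $d_1$, which exists by [16]. Require the messages of the groups at each vertex to sum to zero. The rate is at least $R'(1-2/q)\ge R$.

The reader reads the group of the target. If that group is bad, it explores the connected set of bad edges that contains it, together with all adjacent edges. Let $\nu=\lfloor d/(2qL)\rfloor\ge1$. If the bad set has at most $\nu$ edges, it is a tree and the exploration stays within the budget. Its messages are then recovered from the leaves inward.

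At most $(6q)^{\nu+1}$ connected sets of $\nu+1$ edges contain a given edge. So the bad set has more than $\nu$ edges with probability at most $(6qp_L)^{\nu+1}\le\exp(-d/(2qL))$. Taking $\eta=1/(4qL)$ and $d_0=4qL$ leaves room for the errors of the group code. ∎

## VI. Summary

For Markov-varying symmetric channels and rates between $C_0$ and $C$, we determined how fast the failure probability of one code can decay with the length of a contiguous read. The decay $\exp(-g(d))$, with $g$ non-decreasing, is possible exactly when $\sum g(d)/d^2$ converges. In the limit of small exponents, all read lengths share the budget $A(R)$. Codes coupled at many scales attain this budget.

Three questions remain open.

- The exact constant is proved only for small exponents. We do not know the trade-off when a single scale takes a fixed share of the budget.
- Corollary 2 and Theorem 3 place the number of doublings over which an adaptive reader can sustain a small exponent $\eta$ between about $A(R)/\eta$ and $A(R)/(\eta\ln2)$. We do not know the true value.
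- Our LDPC codes are for erasure channels, have column weights that grow with the longest read, and iterate over the whole window. We do not know how much of the budget the one-pass decoder of [1] can reach.

## Appendix: Proof of Proposition 3(b)

We couple a second time, inside each SB, and adapt the potential-function argument of [13].

*The ensemble.* Let $r<1-R$ be the redundancy of the design, and choose $\gamma>0$ with $(1+\gamma)^2r<1-R$. Define
$$G(y)=y+(1-y)\ln(1-y),\qquad G'(y)=-\ln(1-y).$$
The function $G$ is convex, increasing and continuous on $[0,1]$, with $G(y)\ge y^2/2$ and $G(1)=1$. Choose $y_0<1$ with $(1+\gamma/2)G(y_0)\ge1$, and then an integer $\ell\ge3$ with $y_0^{\ell-2}\le1/2$. Treating $y\le y_0$ and $y\ge y_0$ separately gives
$$y^\ell\le(1+\gamma/2)G(y),\qquad0\le y\le1.\tag{14}$$

Let $w$ be a large integer and let $L\ge w/\gamma$. Split each SB into sections $z=1,\ldots,L$ of $n'$ bits each. Give pool $J$ sections $z=1,\ldots,L+w-1$, each with $\lceil(1+\gamma)\lambda_Jn'\rceil$ checks.

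A bit in section $z$ of SB $u$ sends $\ell$ edges to each pool that contains $u$. Each edge goes independently to a uniformly random check in sections $z,\ldots,z+w-1$ of that pool. The column weights are bounded independently of $n'$, and the rate is at least $R$ for large $n'$.

*Restriction to a decodable set.* Fix a window $W$, a target $m$ and a state sequence without outage. Let $T^*$ maximize $E(T)-\lambda_W(T)$ over $T\subseteq W$. The maximum is non-negative, because $T$ may be empty. Hence $m$ lies in $V=W\setminus T^*$. Comparing $T^*$ with $T^*\cup U$ gives
$$E(U)\le\lambda_V(U)\qquad\text{for all }U\subseteq V.\tag{15}$$

Extra checks never hurt erasure decoding, so from now on we use only the pools $J\subseteq V$. By (15), an SB of $V$ that lies in none of them has $E_u=0$. For a vector $y=(y_J)$ with entries in $[0,1]$, put
$$\Psi(y)=\sum_{u\in V}E_u\prod_{J\ni u}y_J^\ell,$$
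so that $\Psi(0)=0$. Apply (15) to $U=\{u:\ y_J^\ell>v\text{ for all }J\ni u\}$ and integrate over $0\le v<1$. Together with (14), this gives
$$\Psi(y)\le\sum_{u\in V}E_u\min_{J\ni u}y_J^\ell\le\sum_J\lambda_Jy_J^\ell\le(1+\gamma/2)\sum_J\lambda_JG(y_J).\tag{16}$$

*Density evolution.* As $n'\to\infty$, the graph is locally a tree with Poisson check degrees. Any fixed number of iterations is therefore described by density evolution [17]. Let $y_J(z)$ be the erasure probability of a message that leaves a check in section $z$ of pool $J$, and let $\bar y(z)=\frac1w\sum_{i=0}^{w-1}y(z+i)$. One iteration maps $y$ to $y^{\rm new}$, where
$$(1+\gamma)\lambda_J\,G'\big(y^{\rm new}_J(z)\big)=\frac1w\sum_{i=0}^{w-1}\mathbf 1\{1\le z-i\le L\}\ \partial_J\Psi\big(\bar y(z-i)\big).\tag{17}$$

The recursion is monotone, so setting $L=\infty$ gives an upper bound. Start from $y_J(z)=\mathbf 1\{z\ge1\}$. The iterates decrease, and each is non-decreasing in $z$. They converge to a fixed point $y(z)$ that is non-decreasing in $z$ and vanishes for $z\le0$. Let $y^*=\lim_{z\to\infty}y(z)$.

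Multiply the fixed-point form of (17) by $y_J(z)-y_J(z-1)\ge0$, and sum over $J$ and $z$. Use the convexity of $G$ on the left and drop the indicator on the right. This gives
$$(1+\gamma)\sum_J\lambda_JG(y^*_J)\le\sum_{z\in\mathbb Z}\nabla\Psi(\bar y(z))\cdot\big(\bar y(z)-\bar y(z-1)\big).$$
In each coordinate, the increments of $\bar y$ lie between $0$ and $1/w$ and sum to at most one. By Taylor's formula, the right side is at most $\Psi(y^*)+K_2/w$, where $K_2$ does not depend on $w$. With (16) we obtain
$$\frac\gamma2\sum_J\lambda_JG(y^*_J)\le\frac{K_2}w.$$
Hence $y^*\to0$ as $w\to\infty$.

On the other hand, let $z\to\infty$ in (17). Since $G'(y)\ge y$ and $\ell\ge3$,
$$\lambda_Jy^*_J\le\partial_J\Psi(y^*)\le\ell M\,\|y^*\|_\infty^2.$$
So either $y^*=0$ or $\|y^*\|_\infty\ge\min_J\lambda_J/(\ell M)$. For large $w$, therefore, $y^*=0$ and density evolution converges to zero.

*Choosing one code.* There are finitely many windows, targets and state sequences, so one $w$ serves them all. Let the number of iterations be large, and then let $n'$ be large. The expected fraction of undecided target bits, summed over all these cases, falls below $\beta\pi$. Some code in the ensemble meets this bound, and Markov's inequality completes the proof. ∎
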